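# Cut Conditions Characterize Stable Compressed Sensing in Undirected Multi-Hop Networks, up to Logarithmic Factors in Load and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressed sensing (CS) can lower the cost of gathering data from $N$ sensors, but analyses of particular measurement schemes do not tell us how much traffic is necessary. We answer this question for every undirected network with error-free links and every finite dictionary, up to logarithmic factors in traffic and sparsity. Suppose that some protocol achieves $\ell_2/\ell_2$ recovery with a constant factor $C$ at sparsity $\Theta(K\log N)$, using polynomially many rounds and an expected budget of $c_e\in[N^{-O(1)},N^{O(1)}]$ bits on each link $e$. The protocol may be nonlinear, interactive and tailored to the dictionary. We prove that random linear measurements on connected clusters, drawn without knowing the dictionary, then achieve the factor $(1+\eta)C$ at sparsity $K$. This holds for any fixed $\eta>0$ and for each signal with high probability, and link $e$ carries $O(c_e\log^7N)$ numbers in expectation. The proof gives a cut condition that is necessary and, with the same losses, sufficient. From it we derive lower and upper bounds on the optimal transport cost, both for fixed link budgets and for data-dependent traffic. The results concern communication only: our decoder is not computationally efficient.

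## I. INTRODUCTION

A multi-hop sensor network spends much of its energy relaying data to the fusion center (FC). CS reduces the number of values that must arrive there, but a single dense measurement involves every sensor. This has motivated sparse projections [2], projections that follow the routing [3], and combinations of raw forwarding with dense aggregation [4].

Lee and Ortega [1] studied measurements confined to spatial clusters. They bounded the number of measurements in terms of the maximum energy overlap between clusters and basis functions. They then proposed a greedy algorithm that trades this overlap against distance. Restricted isometry bounds for the associated block-diagonal matrices were later proved in [5], [6]. These results give sufficient conditions for one architecture. They leave open what the best tradeoff is for a given network and basis, and whether a quite different protocol could do much better.

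For discrete memoryless sources, such questions are settled by cut conditions [7], and random linear network coding meets them [8]. The framework was applied in [9] to sparse sources satisfying a restricted isometry assumption. The closest result for real-valued signals is that of Duarte et al. [10], who give necessary and sufficient subset conditions, up to one measurement per sensor. Their setting is single-hop, exact recovery of common/innovation ensembles. We know of no corresponding theorem for *stable* recovery with a general dictionary, where the signal is only close to being sparse.

Stability is the source of the difficulty. A cut condition tells us that knowing the well-connected sensors to accuracy $\delta$ leaves few possibilities for the others at accuracy $C\delta$. If we use it once for each scale of link capacity, the factors $C$ multiply. We avoid this by decomposing a random signal into martingale increments, one for each scale. The cut condition applies to each increment separately, and orthogonality ensures that the approximation error is charged only once.

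We make two contributions. First, we prove that a cut condition characterizes stable recovery in undirected networks, up to a factor $O(\log^7N)$ in link load and $O(\log N)$ in sparsity. The sufficiency part uses one random clustering rule, which depends only on the network and the link budgets. Within these factors, the dictionary matters only for choosing the budgets and for decoding.

Second, we bound the optimal transport cost from both sides, with the same kind of logarithmic losses and an additive term of one message per sensor. For fixed budgets the bounds are given by a linear program over all cuts. When traffic may depend on the data, only the cuts at a fixed distance from the FC matter.

Section II sets up the problem and Section III states the main result. Section IV gives the clustering algorithm and the cost bounds, and Section V evaluates them on a grid. The longer proofs are in the Appendix.

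## II. PROBLEM FORMULATION

The network is a connected undirected simple graph $G$ on $\{0,1,\dots,N\}$. Node $0$ is the FC, and each sensor $v\in V=\{1,\dots,N\}$ holds a sample $x_v$. We write $\|\cdot\|$ for the Euclidean norm, and $x_U$ for $x$ with its entries outside $U$ set to zero.

A dictionary $\Psi$ is any finite subset of $\mathbb R^N$. Let $\Sigma_K$ be the set of linear combinations of at most $K$ of its elements, and let $\sigma_K(x)=\operatorname{dist}(x,\Sigma_K)$. The function $\sigma_K$ is homogeneous and 1-Lipschitz.

We fix constants $C\ge1$, $\eta\in(0,1]$ and $\gamma\ge3$, assume that $N$ is large enough in terms of them, and put $\varepsilon=1/\log N$. Implied constants depend only on $C,\eta,\gamma$.

### A. Data Gathering Protocols

A protocol runs for at most $N^\gamma$ synchronous rounds. The nodes know $G$, $\Psi$ and $K$, and share a random seed. In each round, a node may send one error-free message on each of its links. We allow two kinds of protocol.

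- In a *digital* protocol, a message is a bit. Whether it is sent, and its value, are arbitrary functions of the seed, the sender's sample and what the sender has received.
- In a *linear* protocol, a message is a real linear combination of the sender's sample and received messages. The schedule and coefficients depend only on the seed.

The FC outputs an arbitrary function $\hat x$ of the seed and what it has received. Our accuracy requirement is $\ell_2/\ell_2$ instance optimality in probability [11], weakened by an additive error.

*Definition 2.1:* A protocol is *$K$-stable* if, for every $\|x\|\le1$,
$$\Pr\big[\|\hat x-x\|\le C\sigma_K(x)+\varepsilon/8\big]\ge 3/4 .$$

A *budget* assigns a number $c_e\in[N^{-\gamma},N^\gamma]$ to each link $e$. A protocol *meets* $c$ if, for every $\|x\|\le1$, each link $e$ carries at most $c_e$ messages in expectation. Budgets below one allow schemes in which most sensors stay silent. The *total cost* of a protocol is the supremum over $\|x\|\le1$ of the expected number of messages on all links.

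### B. Energy Overlap with Cuts

For $U\subseteq V$, let $c(U)$ be the total budget of the links with exactly one endpoint in $U$. We adapt the energy overlap of [1] by replacing clusters with cuts.

*Definition 2.2:* The *cut overlap* of $\varphi\in\mathbb R^N$ is
$$\beta(\varphi)=\max_{\emptyset\ne U\subseteq V}\frac{\|\varphi_U\|^2}{c(U)} .$$

A small value of $\beta(\varphi)$ will allow the FC to estimate $\langle\varphi,x\rangle$ with high confidence. We apply this definition to a family of test vectors constructed in the proof, which need not be elements of the dictionary.

## III. THEORETICAL RESULT

### A. Definitions and Assumptions

*Definition 3.1:* A finite set $Y\subset\mathbb R^N$ is a *$K$-codebook* for a set $W$ if
$$\operatorname{dist}(x,Y)\le C\sigma_K(x)+\varepsilon\quad\text{for all }x\in W.$$
Let $W(U)$ be the set of vectors supported on $U$ with norm at most one. Let $H_K(U)$ be the logarithm of the smallest size of a $K$-codebook for $W(U)$.

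Thus $H_K(U)$ is the description length needed if the sensors in $U$ could pool their samples and all other samples were known to be zero. It is increasing in $U$, and $H_K(U)\le N\log(3/\varepsilon)$.

Fix $\Lambda=A_0\log N$, where $A_0\ge2$ is a constant large enough for Appendix A.

*Definition 3.2:* Let $W_t$ be the union of the sets $W(U)$ with $c(U)\le t$. The budget $c$ satisfies the *cut condition at sparsity $K$* if

1. $\{0\}$ is a $K$-codebook for $W_{1/8}$, and
2. for every $t\ge1/8$, the set $W_t$ has a $K$-codebook of size at most $e^{\Lambda t}$.

This condition implies $H_K(U)\le\Lambda c(U)$ for every $U$. Section IV-B proves a converse: the inequalities $H_K(U)\le c(U)$ imply the cut condition whenever the links of some spanning tree have budget at least one.

We use the following result on routing.

*Theorem 3.3 (Räcke [12]):* Given $G$ and $c$, one can compute in polynomial time a distribution over trees whose leaves are the nodes of $G$, with the following properties. Tree vertices are mapped to nodes of $G$, each leaf to itself. Each tree edge is mapped to a path between the images of its endpoints. Give each tree edge the budget in $G$ of the cut that it induces on the leaves. Then, for every link $e$, the tree edges whose paths use $e$ have expected total budget $O(c_e\log N)$.

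Throughout, we set
$$\alpha=\frac{\eta}{20},\qquad C_1=\frac{C}{1-4\alpha},\qquad t_j=\frac{2^j}{8},\qquad k=\lceil2\log_2N\rceil,$$
$$q=\lceil16C^2(k+1)/\alpha^2\rceil,\qquad K^+=4qK=O(K\log N).$$

### B. Main Result

The cut condition is necessary for both kinds of protocol.

*Proposition 3.4:* If a $K$-stable protocol meets $c$, then $c$ satisfies the cut condition at sparsity $K$.

The central step converts the cut condition, which only counts codewords, into a family of linear tests that the network can afford.

*Proposition 3.5:* Suppose that $c$ satisfies the cut condition at sparsity $K^+$. Then there are sets $D_0,\dots,D_k$ of unit vectors and a number $B=O(\sqrt{\log N})$ such that
$$|D_j|\le\exp\big(O(t_j\log^2N)\big),\qquad \beta(\varphi)\le1/t_j\quad(\varphi\in D_j),\tag{1}$$
and, for every $x\in\mathbb R^N$,
$$\|x\|\le\max\{C_1\sigma_{2K}(x),\ B\|x\|_D\}.\tag{2}$$
Here $D=\bigcup_jD_j$ and $\|x\|_D=\max_{\varphi\in D}|\langle\varphi,x\rangle|$, taken to be zero if $D$ is empty.

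Inequality (2) is a null space property in the sense of [11]. Condition (1) says that the larger a set of tests is, the smaller the overlap of its members. The propositions are proved in Appendices A and B, and the next theorem in Appendix C.

**Theorem 3.6:** For every network $G$ and budget $c$ there is a random matrix $\Phi$, sampled in polynomial time without knowledge of $\Psi$ or $K$, with the following properties.

(a) Each row is supported on a connected cluster containing the FC. Delivering $\Phi x$ to the FC takes $O(c_e\log^7N)$ real messages in expectation on each link $e$.

(b) Let $\Psi$ and $K$ be such that $c$ satisfies the cut condition at sparsity $K^+$. This holds, in particular, if any $K^+$-stable protocol meets $c$. Then there is a decoder $\hat x=\hat x(\Phi,\Phi x)$ such that, for every $x\in\mathbb R^N$,
$$\Pr\big[\|\hat x-x\|\le(1+\eta)\,C\,\sigma_K(x)\big]\ge1-1/N.\tag{3}$$

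The comparison holds on every link separately, so it covers any nonnegative weighting of the links as well as the expected load on each sensor. There is no additive error in (3), and no dependence on the size or coherence of $\Psi$.

The entries of $\Phi$ are integers of size $N^{O(1)}$. For $\|x\|\le1$ we may therefore round the samples to multiples of $N^{-2}$ and use $O(\log N)$ bits per message. This adds at most $1/N$ to the error.

## IV. RANDOM CLUSTERING ALGORITHM

### A. Algorithm details

Let $M=\max\{1,c(V)\}$. Each cluster is obtained by percolation on a tree.

---

**Algorithm 1** One measurement $\langle a,x\rangle$

1. Draw a tree from Theorem 3.3 and root it at the leaf $0$. Let $S_f$ be the set of sensors below the edge $f$. Discard any edge with $S_f$ empty.
2. Let $p_f$ be the largest number in $\{1,\frac14,\frac1{16},\dots\}$ that is at most $c(S_{f'})/M$ for every edge $f'$ from the root down to and including $f$.
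3. Open each edge $f$ independently with probability $p_f/p_{f^-}$. Here $f^-$ is its parent edge, and $p_{f^-}=1$ for the top edge. Call an edge or a sensor *active* if its whole path to the root is open.
4. Let $p_v$ be the value $p_f$ of the edge at sensor $v$. Put $a_v=\xi_v/\sqrt{p_v}$ if $v$ is active and $a_v=0$ otherwise, where the $\xi_v$ are independent random signs.
5. Form the union of the paths in $G$ that correspond to active edges. Add up the values $a_vx_v$ toward the FC along a spanning tree of this cluster.

---

An edge $f$ is active with probability $p_f\le c(S_f)/M$. By Theorem 3.3, a measurement uses link $e$ with probability $O(c_e\log N/M)$, and it does so at most once.

The matrix $\Phi$ consists of $O(\log^2N)$ batches, each of $m=\lceil A_1M\log^4N\rceil$ independent measurements, where $A_1$ is a large constant. This proves Theorem 3.6(a).

### B. Optimal Choice of the Budget

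Define
$$\mathrm{LP}_K=\min\Big\{\sum_ec_e:\ c\ge0,\ \ c(U)\ge H_K(U)\text{ for all }U\subseteq V\Big\}.$$
Linear programs over cuts have been used for other communication problems, for example in [13].

**Theorem 4.1:** Every budget met by a $K$-stable protocol has $\sum_ec_e\ge\mathrm{LP}_K/\Lambda$. Conversely, for a suitable budget, Algorithm 1 achieves (3) with $O\big((\mathrm{LP}_{K^+}+N)\log^7N\big)$ real messages in expectation.

*Proof:* The lower bound follows from Proposition 3.4.

For the upper bound, take an optimal solution of $\mathrm{LP}_{K^+}$. Its entries are at most $\max_UH_{K^+}(U)\le N^2$. Add $1$ on the links of a spanning tree and $N^{-\gamma}$ on every link, and call the result $c$.

A set $U\subseteq V$ is determined by the spanning-tree links that it cuts. Hence at most $(N+1)^t$ sets have $c(U)\le t$, and for $t<1$ only the empty set does. Each such set has a $K^+$-codebook of size at most $e^t$. The union of these codebooks verifies the cut condition, and Theorem 3.6 applies. □

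### C. Data-Dependent Clusters

A digital protocol may use different links for different signals. Its total cost can then be far below the sum of any budget that it meets. Let $\rho(v)$ be the hop distance from $v$ to the FC. For integers $R\ge1$, put $V_R=\{v:\rho(v)\ge R\}$, and define
$$\Gamma_K=\max_{R\ge1}\ R\,H_K(V_R).$$

**Theorem 4.2:** Every $K$-stable protocol has total cost at least $\Gamma_K/\Lambda$. Conversely, there is a digital protocol of total cost $(\Gamma_{K^+}+N)\log^{O(1)}N$ such that, for every $\|x\|\le1$,
$$\Pr\big[\|\hat x-x\|\le(1+\eta)C\sigma_K(x)+1/N\big]\ge1-1/N.$$

In this protocol the FC repeatedly splits the clusters that contain much of the residual energy. The details are in Appendix D.

In both theorems, the lower bound is taken at sparsity $K$ and the upper bound at $K^+$. The two agree up to logarithms whenever the relevant quantity is at least $N$ and grows only polylogarithmically from $K$ to $K^+$.

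## V. EXAMPLE

We first relate $H_K$ to the overlap used in [1]. If $\Psi$ is an orthonormal basis and $\beta_U=\max_{\psi\in\Psi}\|\psi_U\|^2$, then
$$H_K(U)=O(K\beta_U\log^3N).\tag{4}$$
To see this, let $|x|_K$ be the Euclidean norm of the $K$ largest coefficients of $x$. A standard Gaussian vector $g$ on $U$ has $E|g|_K\le\sqrt{2K\beta_U\log2N}$. The dual Sudakov inequality [20] states that the Euclidean unit ball can be covered by $\exp(O((E|g|_K/\delta)^2))$ balls of radius $\delta$ in the norm $|\cdot|_K$.

Take $\delta=\varepsilon/3$. Suppose $|x-x'|_K\le\delta$, and let $y$ be a best $K$-term approximation of $x'$. Using the support of $y$ in place of the best support for $x$ adds at most $2\delta$ to the error. Using the coefficients of $y$ adds at most $\delta$ more. Thus $\|x-y\|\le\sigma_K(x)+\varepsilon$, which proves (4).

Now let the sensors form a $\sqrt N\times\sqrt N$ grid, with the FC attached to a central sensor. Tile the grid by $s\times s$ blocks, where $s\le\sqrt N/8$. Suppose that each basis vector is supported in one block and has entries of size at most $2/s$, as in the block DCT. Let $s\le K\le s^2$. Up to polylogarithmic factors, the lower and upper bounds of Section IV then coincide and equal
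$$NK/s\ \ \text{for fixed budgets},\qquad K\sqrt N\ \ \text{for data-dependent traffic},$$
where the second statement assumes $K\ge\sqrt N$.

*Lower bounds.* Each block supports a $K$-dimensional subspace of $\Sigma_K$. By a volume argument, $H_K(U)\ge K$ whenever $U$ contains a block. A corner block gives $\Gamma_K=\Omega(K\sqrt N)$.

For all but at most nine central blocks, the neighborhoods of the block with radii $0,\dots,s-1$ have disjoint boundaries. Each link lies in these boundaries for $O(1)$ blocks. Summing the constraints gives $\mathrm{LP}_K=\Omega((N/s^2)\,sK)$.

*Upper bounds.* By (4), $H_{K^+}(U)\le LK\min\{1,\sqrt{|U|}/s\}$ with $L=O(\log^4N)$. This gives $\Gamma_{K^+}=O(LK\sqrt N)$.

For the linear program, assign $LK$ to the links of the central row and to the FC link, and $LK/s$ to all others. The total is $O(LNK/s)$. A set with $|U|\le N/2$ has at least $\sqrt{|U|}$ boundary links, by the isoperimetric inequality for the grid. A larger set either cuts a link of budget $LK$, or avoids the central row and so cuts at least $\sqrt N/2$ columns. In each case $c(U)\ge H_{K^+}(U)$.

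## VI. CONCLUSION

In an undirected network, stable sparse recovery is governed by the description length of the signals hidden behind small cuts. Up to logarithmic factors in load and sparsity, random linear measurements on connected clusters match every protocol considered here that meets the same link budgets. They also keep its approximation factor up to $1+\eta$.

Our decoder may use exponentially many tests, and we give no efficient method for computing $H_K$. We do not know whether the factor $\log N$ in sparsity can be removed. Directed links and wireless interference are outside the model.

## APPENDIX

### A. Proof of Proposition 3.4

Fix $t\ge1/8$. We use only the following property of a signal $x\in W_t$:

(∗) $x$ is supported on a set $U$ such that the runs on $x$ and on $0$, with the same seed, together send at most $2t$ messages across the boundary of $U$ in expectation.

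We construct a random list of $N^{O(t)}$ vectors. For each $x\in W_t$ with $\|x\|\le1/2$, it will contain, with probability at least $1/2$, a point within
$$C\sigma_K(x)+\varepsilon/8+O(1/N)\tag{5}$$
of $x$.

*Digital protocols.* Fix the seed. Record every message that crosses the boundary in either run. An entry specifies the run, the round, the link, the direction, the bit, and which endpoint lies in $U$.

The record determines the output on $x$, even if $U$ is unknown. To see this, execute the protocol with all samples zero and one modification. On each recorded link, the outer endpoint receives the messages and silences of the run on $x$, and the inner endpoint receives those of the run on $0$. Unrecorded boundary links are silent in both runs. By induction on the round, the nodes outside $U$ behave as in the run on $x$, and those inside behave as in the run on $0$. The FC is outside $U$.

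There are $N^{O(t)}$ records with at most $8t$ entries. Let the list consist of their outputs. By Markov's inequality, the record of $x$ is this short with probability at least $3/4$. The protocol also succeeds with probability at least $3/4$, which gives (5).

*Linear protocols.* We discretize by adding a little noise, in the spirit of [14]. For a fixed seed, the FC observes $Ax$ for some matrix $A$. Let $J$ be the set of messages leaving $U$. The schedule does not depend on the signal, so $|J|\le8t$ with probability at least $7/8$.

Set all samples to zero and replace the messages in $J$ by free parameters. The resulting observations form a subspace of dimension at most $|J|$ that depends only on $J$ and the seed. It contains $Ax$. Thus $A^\dagger Ax$, where $A^\dagger$ is the pseudoinverse, lies in the unit ball of a subspace $F_J$ with the same two properties.

Draw $g\sim\mathcal N(0,N^{-4}I)$. For each set $J$ of at most $8t$ messages, take an $N^{-4}$-net of the unit ball of $F_J$. List the outputs on the observations $A(x'+g)$, for all net points $x'$. There are $N^{O(t)}$ of them.

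We have $\|g\|\le1/N$ with probability at least $1-1/N$. Hence the output on $A(x+g)=A(A^\dagger Ax+g)$ satisfies (5) with probability at least $3/4-1/N$. Replacing $A^\dagger Ax$ by its nearest net point changes the law of the observation by at most $N^{-2}$ in total variation. The list therefore succeeds with probability at least $1/2$.

*From lists to codebooks.* Choose a $1/N$-net inside $\frac12W_t$, with at most $(3N)^N$ points. With positive probability, the union of $N^2$ independent lists succeeds on all net points. Such a union is within $C\sigma_K(x)+\varepsilon/2$ of every $x\in\frac12W_t$. Doubling its vectors gives a codebook for $W_t$ of size $N^{2+O(t)}\le e^{\Lambda t}$.

Finally, let $x\in W_{1/8}$. With probability at least $3/4$ no message crosses the boundary in either run, and then the outputs on $x$ and $0$ agree. Both runs succeed with probability at least $1/2$. Hence $\|x\|\le C\sigma_K(x)+\varepsilon/4$. □

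### B. Proof of Proposition 3.5

Define
$$d_t(y)=\min\{\|y-y_U\|:\ c(U)\le t\},$$
where $U=\emptyset$ is allowed. This function is 1-Lipschitz in $y$. For $j\ge0$, let $Y_j$ be a $K^+$-codebook for $W_{t_j}$ with $\log|Y_j|\le\Lambda t_j$, taking $Y_0=\{0\}$. Applying the codebook property to $y_U/r$, for a minimizing set $U$, gives
$$\operatorname{dist}(y,rY_j)\le C\sigma_{K^+}(y)+(C+1)d_{t_j}(y)+\varepsilon r\qquad(\|y\|\le r).\tag{6}$$

*Lemma B.1:* If $\delta=d_t(y)>0$, there is a unit vector $\varphi$, supported within the support of $y$, with $\beta(\varphi)\le1/t$ and $\langle\varphi,y\rangle\ge\delta$.

*Proof:* Give the links capacities $c_e$, and join a new source to each sensor $v$ with capacity $ty_v^2/\delta^2$. A cut between the source and the FC has capacity $c(U)+t\|y-y_U\|^2/\delta^2\ge t$. By the max-flow min-cut theorem there is a flow of value $t$.

Let $s_v$ be the flow from the source to $v$, and put $\varphi_v=\operatorname{sign}(y_v)\sqrt{s_v/t}$. Then $\|\varphi\|=1$ and $t\|\varphi_U\|^2\le c(U)$ for all $U$. Also $|y_v|\ge\delta|\varphi_v|$, so $\langle\varphi,y\rangle\ge\delta$. □

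Let $Z$ be the set of unit vectors with $C\sigma_{2K}(x)\le1-4\alpha$. By homogeneity, it suffices to find tests with $\|x\|_D\ge1/B$ on $Z$. Choose a $1/N$-net $X\subseteq Z$ with $|X|\le(3N)^N$.

In Steps 1–3, $x$ is uniformly distributed on an arbitrary nonempty subset of $X$. We construct tests that detect a fraction $\Omega(1/\log N)$ of this subset.

*Step 1: one increment for each scale.* We use an energy increment argument of the kind found in regularity lemmas [16]. Put $\tau_j=\Lambda t_{j+1}k/\alpha$, and let $\mathcal P_{-1}$ be the trivial partition of the subset. For $j=0,\dots,k$, choose $\mathcal P_j$ among the refinements $\mathcal P$ of $\mathcal P_{j-1}$ to maximize
$$E\big\|E[x\mid\mathcal P]\big\|^2-\frac{\log|\mathcal P|}{\tau_j}.$$
Comparison with $\mathcal P_{j-1}$ gives $\log|\mathcal P_j|\le\log|\mathcal P_{j-1}|+\tau_j$. Therefore
$$\log|\mathcal P_j|\le2\tau_j=O(t_j\log^2N).\tag{7}$$

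Write $\mu_j=E[x\mid\mathcal P_j]$. By maximality and Pythagoras' theorem, any refinement $\mathcal P$ of $\mathcal P_j$ with $|\mathcal P|\le n|\mathcal P_j|$ satisfies
$$E\big\|E[x\mid\mathcal P]-\mu_j\big\|^2\le(\log n)/\tau_j.\tag{8}$$
The partition into singletons gives $E\|x-\mu_k\|^2\le\log|X|/\tau_k\le\alpha$.

Set $y_0=\mu_0$ and $y_j=\mu_j-\mu_{j-1}$ for $j\ge1$. These increments are orthogonal in $L^2$, so
$$\|y_j\|\le2,\qquad\sum_{j=0}^kE\|y_j\|^2=E\|\mu_k\|^2\ge1-\alpha .$$

*Step 2: the codebooks do not compress the increments.* Let $Q_j$ be a point of $2Y_j$ nearest to $y_j$, chosen as a function of $y_j$. For $j\ge1$, split the cells of $\mathcal P_{j-1}$ according to $Q_j$, and call the resulting partition $\mathcal P$. Since $\mathcal P_j$ refines $\mathcal P$, we have $E[y_j\mid\mathcal P]=E[x\mid\mathcal P]-\mu_{j-1}$. The conditional mean is the best $\mathcal P$-measurable approximation of $y_j$, so (8) gives
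$$E\|y_j-Q_j\|^2\ge E\|y_j\|^2-\frac{\log|Y_j|}{\tau_{j-1}}\ge E\|y_j\|^2-\frac\alpha k .$$
Since $Q_0=0$, summing yields
$$\sum_{j=0}^kE\|y_j-Q_j\|^2\ge1-2\alpha.\tag{9}$$

*Step 3: the increments cannot all hide behind small cuts.* Write $x=z+w$, where $z$ is a nearest point of $\Sigma_{2K}$. Since $z$ is an orthogonal projection of $x$, we have $\|z\|\le1$. Define increments $z_j,w_j$ from $z,w$ using the same partitions, so that $y_j=z_j+w_j$. By orthogonality,
$$C^2\sum_jE\|w_j\|^2\le C^2E\|w\|^2\le(1-4\alpha)^2.\tag{10}$$

Next we use Maurey's sampling argument [17]. The average of $q$ independent copies of $z$, conditioned on a cell, lies in $\Sigma_{2qK}$. Its mean squared distance from the conditional mean is at most $1/q$. Every conditional mean of $z$ is therefore within $1/\sqrt q$ of $\Sigma_{2qK}$, and
$$\sigma_{K^+}(y_j)\le\|w_j\|+2/\sqrt q .$$

Put $\delta_j=d_{t_j}(y_j)$. By (6) with $r=2$,
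$$\|y_j-Q_j\|\le C\|w_j\|+2C\delta_j+2C/\sqrt q+2\varepsilon .$$
Our parameters satisfy $\sqrt{k+1}\,(2C/\sqrt q+2\varepsilon)\le\alpha$. Minkowski's inequality, together with (9) and (10), now gives
$$1-2\alpha\le\sqrt{1-2\alpha}\le(1-4\alpha)+2C\Big(\sum_jE\delta_j^2\Big)^{1/2}+\alpha .$$
Hence $\sum_jE\delta_j^2\ge\alpha^2/(4C^2)$.

For each cell of $\mathcal P_j$ on which $\delta_j>0$, apply Lemma B.1 to $y_j$ and put the resulting vector in $D_j$. By (7), these sets satisfy (1). Moreover $\delta_j\le\|y_j\|_D$. Since $\|\cdot\|_D$ is a seminorm, Jensen's inequality gives $E\|y_j\|_D^2\le4E\|x\|_D^2$. Thus
$$E\|x\|_D^2\ge2\kappa^2,\qquad\text{where }\ \kappa^2=\frac{\alpha^2}{32C^2(k+1)} .$$
Because $\|x\|_D\le1$, at least a fraction $\kappa^2$ of the subset has $\|x\|_D\ge\kappa$.

*Step 4: all signals.* Start with all of $X$, remove the detected points, and repeat Steps 1–3 on the remainder. The set is exhausted within $N^2$ repetitions, since $(1-\kappa^2)^{N^2}|X|<1$.

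For each $j$, take the union of the sets $D_j$ so obtained. This preserves (1). Every point of $Z$ now has $\|x\|_D\ge\kappa-1/N\ge\kappa/2$, so (2) holds with $B=2/\kappa$. □

### C. Proof of Theorem 3.6(b)

The first lemma combines the inner product estimator of [2], [19] with the second moment method for percolation on trees [15].

*Lemma C.1:* A row $a$ from Algorithm 1 satisfies, for all $r,\varphi\in\mathbb R^N$,
$$E\langle a,r\rangle\langle a,\varphi\rangle=\langle r,\varphi\rangle,\qquad E\langle a,r\rangle^2\langle a,\varphi\rangle^2=O(M\log N)\,\beta(\varphi)\|r\|^2 .$$

*Proof:* Condition on the tree. The first identity follows from $Ea_ua_v=\mathbf 1_{u=v}$.

Let $u\wedge v$ be the lowest edge shared by the root paths of $u$ and $v$. Both sensors are active with probability $p_up_v/p_{u\wedge v}$. Averaging over the signs first gives
$$E\langle a,r\rangle^2\langle a,\varphi\rangle^2\le3\sum_{u,v}r_u^2\varphi_v^2\,E a_u^2a_v^2=3\sum_ur_u^2\sum_v\frac{\varphi_v^2}{p_{u\wedge v}} .$$

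Fix $u$ and a value $p$ that occurs on its root path. Let $f$ be the highest edge of that path with $p_f=p$. Step 2 of the algorithm gives $c(S_f)<4Mp$. All sensors $v$ with $p_{u\wedge v}=p$ lie in $S_f$, so they contribute at most $4M\beta(\varphi)$ to the inner sum. There are $O(\log N)$ values of $p$, because $p\ge N^{-2\gamma-1}/4$. □

Take the tests from Proposition 3.5, and put $\theta=\sqrt{\alpha/2}/B$. The next lemma turns estimates of the tests into an estimate of the signal. Its proof is the usual argument for Kirszbraun's theorem [18], which avoids losing a factor of two.

*Lemma C.2:* Given $b\in\mathbb R^N$ and numbers $(h_\varphi)_{\varphi\in D}$, there is a point $b'$ with the following property. Every $x$ that satisfies
$$|h_\varphi-\langle\varphi,x-b\rangle|\le\theta\|x-b\|\quad\text{for all }\varphi\in D\tag{11}$$
also satisfies
$$\|x-b'\|^2\le C_1^2\sigma_K(x)^2+\alpha\|x-b\|^2.\tag{12}$$

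*Proof:* For each $x$, inequality (12) confines $b'$ to a compact ball. It therefore suffices to treat finitely many solutions $x_i$ of (11).

Write $x_i=z_i+w_i$ with $z_i\in\Sigma_K$ and $\|w_i\|=\sigma_K(x_i)$. Put $r_i=\|x_i-b\|$ and $R_i^2=C_1^2\|w_i\|^2+\alpha r_i^2$. By (2) and (11),
$$\|x_i-x_l\|^2\le C_1^2\|w_i-w_l\|^2+\alpha(r_i^2+r_l^2).$$

Let $b'$ minimize $\max_i(\|x_i-b'\|^2-R_i^2)$. By first-order optimality, $b'=\sum_i\lambda_ix_i$ is a convex combination of points attaining the maximum. Then
$$\sum_i\lambda_i\|x_i-b'\|^2=\frac12\sum_{i,l}\lambda_i\lambda_l\|x_i-x_l\|^2\le\sum_i\lambda_iR_i^2 ,$$
where we used $\frac12\sum_{i,l}\lambda_i\lambda_l\|w_i-w_l\|^2\le\sum_i\lambda_i\|w_i\|^2$. The maximum is therefore nonpositive. □

*One batch.* Let $b$ be computed from earlier batches, and put $r=x-b$. For every row of a fresh batch, the FC can compute $\langle a,r\rangle\langle a,\varphi\rangle$.

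For $\varphi\in D_j$, form $g_j=\lceil8\log(N^3|D_j|)\rceil=O(t_j\log^2N)$ groups of $\lfloor m/g_j\rfloor$ rows. The groups are nonempty because $t_j\le1/\beta(\varphi)\le M$. Let $h_\varphi$ be the median of the group means. By Lemma C.1, each mean has variance $O(M\log^3N/m)\|r\|^2$. This is at most $\theta^2\|r\|^2/4$ when $A_1$ is large.

By Chebyshev's and Hoeffding's inequalities, $h_\varphi$ violates (11) with probability at most $e^{-g_j/8}$. A union bound shows that (11), and hence (12), holds with probability at least $1-N^{-2}$.

Iteration from $b=0$ would leave an additive error proportional to $\|x\|$. The next lemma supplies a starting point that removes this error.

*Lemma C.3:* With probability at least $1-N^{-2}$, a batch $\Phi_0$ satisfies
$$\|\Phi_0z\|\ge e^{-O(\log^2N)}\|z\|\qquad\text{for all }z\in\Sigma_{2K}.$$

*Proof:* Since $m\le NM$, we always have $\|\Phi_0\|\le2N^{3\gamma/2+2}$. Put $\zeta_j=N^{-(2\gamma+3)(j+1)}$.

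For a unit vector $z\in\Sigma_{2K}$, inequality (6) gives $d_{t_0}(z)\ge(1-\varepsilon)/(C+1)>\zeta_0$. On the other hand, $d_{t_j}(z)=0$ once $t_j\ge c(V)$. So, for some $j=O(\log N)$, the vector $z$ belongs to
$$Z_j=\{z\in\Sigma_{2K}:\ \|z\|=1,\ d_{t_j}(z)>\zeta_j,\ d_{t_{j+1}}(z)\le\zeta_{j+1}\}.$$

We first construct a net of $Z_j$. If $z,z'\in Z_j$, then $z-z'\in\Sigma_{K^+}$. Also $d_{t_{j+2}}(z-z')\le2\zeta_{j+1}$, because $c(U\cup U')\le c(U)+c(U')$. Suppose that $\|z-z'\|\le r$ and $r\ge16(C+1)\zeta_{j+1}$. Then (6) places $z$ within $r/4$ of $z'+rY_{j+2}$.

Hence the part of $Z_j$ within distance $r$ of $z'$ is covered by $|Y_{j+2}|$ balls of radius $r/2$ centered in $Z_j$. Start from $r=2$ and halve the radius $O(\log^2N)$ times. This gives a net inside $Z_j$ of radius $16(C+1)\zeta_{j+1}$ and size $\exp(O(t_j\log^3N))$.

Fix a net point $z$, and let $U=\{v:|z_v|>\zeta_j/\sqrt N\}$. Then $\|z-z_U\|\le\zeta_j$, so $d_{t_j}(z_U)>0$. Lemma B.1 gives a unit vector $\varphi$ supported on $U$ with $\beta(\varphi)\le1/t_j$. By Cauchy–Schwarz and Lemma C.1,
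$$\Pr[\text{some }v\in U\text{ is active}]\ge\frac{(E\langle a,\varphi\rangle^2)^2}{E\langle a,\varphi\rangle^4}=\Omega\Big(\frac{t_j}{M\log N}\Big).$$

If $v\in U$ is active, then $|a_v|\ge1$. For at least one of the two values of $\xi_v$, we then have $|\langle a,z\rangle|\ge\zeta_j/\sqrt N$. Thus $\|\Phi_0z\|\ge\zeta_j/\sqrt N$, except with probability $\exp(-\Omega(A_1t_j\log^3N))$.

For large $A_1$, a union bound covers all $j$ and all net points. The bound on $\|\Phi_0\|$ then gives $\|\Phi_0z\|\ge\zeta_j/(2\sqrt N)$ throughout $Z_j$. □

*The decoder.* Let $b_0$ minimize $\|\Phi_0(x-z)\|$ over $z\in\Sigma_K$. If $z^*$ is a nearest point of $\Sigma_K$ to $x$, then $\|\Phi_0(b_0-z^*)\|\le2\|\Phi_0\|\sigma_K(x)$. Lemma C.3 gives $\|x-b_0\|\le e^{O(\log^2N)}\sigma_K(x)$.

Now apply Lemma C.2 with $n=O(\log^2N)$ fresh batches. By (12),
$$\|x-b_n\|^2\le\frac{C_1^2\sigma_K(x)^2}{1-\alpha}+\alpha^n\|x-b_0\|^2\le\Big(\frac{C_1^2}{1-\alpha}+\alpha\Big)\sigma_K(x)^2 .$$
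Since $\alpha=\eta/20$, the last factor is at most $(1+\eta)^2C^2$. The total failure probability is at most $(n+1)N^{-2}\le1/N$. □

### D. Proof of Theorem 4.2

*Lower bound.* Let the total cost be $T$, and let $x\in W(V_R)$. The sets $V_1,\dots,V_R$ all contain the support of $x$, and their boundaries are disjoint. One of them therefore satisfies (∗) with $t=T/R$. The argument of Appendix A gives $H_K(V_R)\le\Lambda T/R$, with $H_K(V_R)=0$ when $t\le1/8$.

*Tests for the upper bound.* Put $T=N+\Gamma_{K^+}$. Form an auxiliary path that starts at the FC and visits the sensors in nondecreasing order of $\rho$. Give the link entering $v$ the budget $T/\rho(v)\in[1,N^3]$.

A nonempty set $U$ cuts the link entering its first sensor. If $c(U)\le t$, it follows that $t\ge1$ and $U\subseteq V_{\lceil T/t\rceil}$. Also $H_{K^+}(V_{\lceil T/t\rceil})\le t$. The path therefore satisfies the cut condition at sparsity $K^+$. Since $c(V_R)\le T/R$, Proposition 3.5 gives tests that satisfy (1), (2) and
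$$\|\varphi_{V_R}\|^2\le\frac{T}{Rt_j}\qquad(\varphi\in D_j).\tag{13}$$
We show how to obtain (11) in the real network. As before, let $r=x-b$.

*Forming the clusters.* For $R=1,2,4,\dots$, consider the ring $V_R\setminus V_{2R}$. Order its sensors by first visit in a depth-first tour of a shortest-path tree. The clusters are intervals in this order.

In one *pass*, the FC obtains a sum $\langle\xi,x_I\rangle$ with fresh random signs from every interval $I$ of the ring. A running sum follows the tour, and the last sensor of each interval sends it to the FC and resets it. With $n$ intervals, a pass takes $O(N+nR)$ transmissions of a number. The FC then knows each $\langle\xi,r_I\rangle$.

From $O(\log N)$ passes, the median of means of these squared values estimates $\|r_I\|^2$ within a factor of two, with failure probability at most $N^{-10}$ [19].

Put $n_R=LT/R$, where $L=A_2\log^5N$ and $A_2$ is a large constant. Begin with the whole ring as one interval. In each phase, the FC examines the newly created intervals. It bisects every non-singleton whose estimated energy exceeds $1/n_R$ times the estimate for the ring. To do so, it sends a marker to the middle sensor. There are $O(\log N)$ phases.

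If the estimates are correct, each phase splits at most $4n_R$ intervals. There are thus $O(n_R\log N)$ final intervals, and each is a singleton or satisfies
$$\|r_I\|^2\le4\|r\|^2/n_R.\tag{14}$$

*Estimating the tests.* Make one more pass on every ring, and put
$$h_\varphi=\sum_I\langle\xi,\varphi_I\rangle\langle\xi,r_I\rangle .$$
The terms are independent and have means $\langle\varphi_I,r_I\rangle$. Singleton terms equal their means.

For the analysis, replace a term by zero when $|\langle\xi,r_I\rangle|>\sqrt{40\log N}\,\|r_I\|$. For each $I$ this has probability at most $2N^{-20}$, and the event does not depend on $\varphi$. By Cauchy–Schwarz, the replacement changes the mean of $h_\varphi$ by $O(N^{-10})\|r\|$.

A truncated term has sub-Gaussian norm $O(\sqrt{\log N}\,\|r_I\|\|\varphi_I\|)$. By (13) and (14), the squares of these norms over the non-singleton intervals add up to at most
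$$O(\log N)\sum_R\frac{\|r\|^2}{n_R}\cdot\frac{T}{Rt_j}=O\Big(\frac{\log^2N}{Lt_j}\Big)\|r\|^2 .$$
Hoeffding's inequality for sub-Gaussian sums bounds the probability of a deviation above $\theta\|r\|/2$ by $2\exp(-\Omega(A_2t_j\log^2N))$. By (1), a union bound gives (11) with probability at least $1-N^{-2}$.

*Conclusion.* Round the samples to multiples of $N^{-2}$, so that each transmitted number has $O(\log N)$ bits. Start from $b=0$, and repeat the procedure and Lemma C.2 $O(\log N)$ times. Inequality (12) gives the stated accuracy.

There are polylogarithmically many passes. When the energy estimates are correct, each pass and its markers cost $T\log^{O(1)}N$ bits. In all cases, they can be completed within $O(N^2\log N)$ bits and rounds. Failures therefore contribute negligibly to the expected cost, and the protocol uses at most $N^\gamma$ rounds. □

## REFERENCES

[1] S. Lee and A. Ortega, "Joint optimization of transport cost and reconstruction for spatially-localized compressed sensing in multi-hop sensor networks," in *APSIPA ASC*, 2010.

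[2] W. Wang, M. Garofalakis, and K. Ramchandran, "Distributed sparse random projections for refinable approximation," in *IPSN*, 2007.

[3] G. Quer, R. Masiero, D. Munaretto, M. Rossi, J. Widmer, and M. Zorzi, "On the interplay between routing and signal representation for compressive sensing in wireless sensor networks," in *ITA*, 2009.

[4] L. Xiang, J. Luo, and A. V. Vasilakos, "Compressed data aggregation for energy efficient wireless sensor networks," in *SECON*, 2011.

[5] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Applied and Computational Harmonic Analysis*, 2015.

[6] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214, 2019.

[7] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Information and Control*, 1980.

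[8] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Transactions on Information Theory*, 2006.

[9] S. Feizi, M. Médard, and M. Effros, "Compressive sensing over networks," in *Allerton*, 2010.

[10] M. F. Duarte, M. B. Wakin, D. Baron, S. Sarvotham, and R. G. Baraniuk, "Measurement bounds for sparse signal ensembles via graphical models," *IEEE Transactions on Information Theory*, 2013.

[11] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *Journal of the American Mathematical Society*, 2009.

[12] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *STOC*, 2008.

[13] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," in *FOCS*, 2014.

[14] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *SODA*, 2010.

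[15] R. Lyons, "Random walks, capacity and percolation on trees," *Annals of Probability*, 1992.

[16] T. Tao, "Szemerédi's regularity lemma revisited," *Contributions to Discrete Mathematics*, 2006.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, 1934.

[19] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, 1999.

[20] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proceedings of the American Mathematical Society*, 1986.
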